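\documentclass[reqno,11pt]{amsart}

\usepackage[a4paper,margin=24mm]{geometry}
\usepackage{amssymb,dsfont,mathtools}
\usepackage[shortlabels]{enumitem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\entropy}{\mathbf H}
\newcommand{\rate}{\mathbf h}
\newcommand{\E}{\mathbf E}
\newcommand{\rn}{\mathbf r_n}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title[Joint entropies of CIR and Bessel processes]{Entropies of finite-dimensional distributions of Cox--Ingersoll--Ross and squared Bessel processes: a~phase transition at order one}
\author{Claude}
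\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the joint entropies of $n$ equally spaced observations of the Cox--Ingersoll--Ross (CIR) and squared Bessel processes, started from a positive point and satisfying the Feller condition. Their growth depends discontinuously on the order $\alpha$ of the entropy. For the squared Bessel process with a fixed sampling step, the R\'enyi entropy is $n\log n+O(n)$ if $\alpha<1$, the Shannon entropy is $\frac12n\log n+O(n)$, and the R\'enyi entropy is $O(n)$ if $\alpha>1$. We identify the coefficient of $n$ in each case and describe the crossover when $\alpha-1$ is of order $1/n$. For the CIR process the entropy rates exist. As the mean-reversion parameter $b$ tends to zero, they grow like $\log(1/b)$, grow like $\frac12\log(1/b)$, or have a finite limit, respectively. For both processes sampled on a fixed time interval, we expand the Shannon entropy and the R\'enyi entropy of each fixed order up to a remainder $o(\sqrt n)$.
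\end{abstract}

\maketitle

\section{Introduction}

The entropy of a stochastic process at a single moment says nothing about the dependence between its values. The uncertainty of a trajectory is measured by the joint entropy of many observations. For Gaussian processes this is a question about a covariance determinant, see e.g.\ \cite{MMRS}, and the order of the entropy plays no essential role. Indeed, for every nondegenerate Gaussian vector in $\real^n$, the R\'enyi entropy of order $\alpha$ differs from the Shannon entropy by the same amount $\frac n2\bigl(\frac{\log\alpha}{\alpha-1}-1\bigr)$.

Less is known about non-Gaussian diffusions. De~Gregorio and Iacus \cite{DGI} computed the R\'enyi entropies of the invariant laws of many ergodic diffusions. Kucha, Mishura and Ralchenko \cite{KMR} considered the Cox--Ingersoll--Ross (CIR) process and the squared Bessel process, which is its limit as the mean-reversion parameter $b$ tends to zero \cite{MRK}. They name the entropy of finite-dimensional distributions as the natural object, point out its difficulty, and treat one-dimensional distributions. Their answer does not distinguish between orders. The Shannon and R\'enyi entropies of the CIR process all converge as $t\to\infty$, and those of the squared Bessel process all grow like $\log t$.

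In this paper we determine the asymptotic behavior of the joint entropies of both processes. We assume the Feller condition, a deterministic positive initial value, and observations at times $\Delta,2\Delta,\dots,n\Delta=T$. It turns out that there are three regimes. For the squared Bessel process with diffusion coefficient $\sigma\sqrt x$, if $n\to\infty$ with $\Delta$ or $T$ fixed, the entropy per observation equals, up to a bounded term,
\begin{equation}\label{three}
\log(\sigma^2T)\quad(\alpha<1),\qquad
\log\bigl(\sigma^2\sqrt{T\Delta}\,\bigr)\quad(\alpha=1),\qquad
\log(\sigma^2\Delta)\quad(\alpha>1),
\end{equation}
where $\alpha=1$ stands for the Shannon entropy. Thus, to leading order, entropies of order below one do not see the sampling step, and entropies of order above one do not see the time horizon. In particular, this non-ergodic process has a finite R\'enyi entropy rate exactly when $\alpha>1$, although its one-dimensional R\'enyi entropies diverge for every $\alpha$. For bounded $b$ and $\Delta$, the entropy rates of the CIR process obey \eqref{three} with $T$ replaced by $1/b$.

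Our main result, Theorem~\ref{thm:main}, gives expansions with sharp constants. For each fixed order they hold uniformly when $b$, $\Delta$ and $1/T$ are bounded, so they cover long horizons, high-frequency sampling and the limit $b\downarrow0$ together. Each regime comes from its own family of trajectories. For $\alpha<1$ the entropy is produced by trajectories that rise far above the typical level, along the solution of a variational problem. For $\alpha=1$ it is produced by typical trajectories. For $\alpha>1$ it is produced by trajectories that descend to a level of order $\sigma^2\Delta$ and stay there. The constant in this last case is expressed through the norm of an explicit integral operator, and we do not have a closed form for it. When $bT$ stays bounded, the regimes meet in the window $\alpha=1-s/n$, where the entropy is governed by the $s$-th moment of the geometric mean of the volatility.

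For finite Markov chains, the R\'enyi entropy rate is given by the Perron root of the matrix of $\alpha$-th powers of transition probabilities \cite{RAC}; see \cite{CGL} for countable chains. We use the same transfer-operator idea for $\alpha>1$. Singularities of R\'enyi entropy rates at order one are known for intermittent maps \cite{STCK} and for a specially constructed stationary ergodic process \cite{WLXH}. We are not aware of earlier results of the type \eqref{three} for diffusions.

The paper is organized as follows. Section~\ref{sec:prelim} reduces the problem to integrals of products of noncentral chi-squared densities. These integrals are estimated in Section~\ref{sec:chain}. Section~\ref{sec:main} contains the results on the two processes. The Appendix collects bounds for the transition density and the analysis of the variational problem.

\section{Preliminaries}\label{sec:prelim}

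\subsection{The processes and their transition density}

Let $r$ be the solution of
\begin{equation}\label{sde}
dr_t=(a-br_t)\,dt+\sigma\sqrt{r_t}\,dW_t,\qquad r_0>0,\quad \sigma>0,\quad b\ge0,\quad 2a\ge\sigma^2 .
\end{equation}
It is the CIR process if $b>0$ and the squared Bessel process if $b=0$. The conditions in \eqref{sde} are assumed throughout. We study the vector
\[
\rn=(r_\Delta,r_{2\Delta},\dots,r_{n\Delta}),\qquad T=n\Delta .
\]
Put $\nu=2a/\sigma^2-1\ge0$ and $\mu=\nu+\frac12$. For $x\ge0$ and $y>0$ let
\begin{equation}\label{p}
p(x,y)=\sum_{j=0}^\infty \frac{e^{-x}x^j}{j!}\,\frac{y^{j+\nu}e^{-y}}{\Gamma(j+\nu+1)} .
\end{equation}
This Poisson mixture of gamma densities is the density of one half of a noncentral chi-squared variable. Since $\nu\ge0$, it is bounded by $1$, and its law stochastically dominates the standard exponential law. For $x>0$ we have $p(x,y)=(y/x)^{\nu/2}e^{-x-y}I_\nu(2\sqrt{xy})$, where $I_\nu$ is the modified Bessel function of the first kind. Equivalently,
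\begin{equation}\label{p-uv}
p(u^2,v^2)=\Bigl(\frac vu\Bigr)^{\mu}\,\frac{\omega(uv)}{2\sqrt\pi\,v}\,e^{-(v-u)^2},
\qquad \omega(z)=\sqrt{4\pi z}\,e^{-2z}I_\nu(2z).
\end{equation}

Let $c(t)=\frac{\sigma^2}2\int_0^te^{-bs}ds$. Given $r_s$, the variable $r_{s+t}/c(t)$ has density $p(e^{-bt}r_s/c(t),\cdot)$; see \cite{CIR} and \cite[Chapter XI]{RY}. We write
\[
\gamma=\frac{b\Delta}2,\qquad \theta=e^{-\gamma},\qquad c=c(\Delta),\qquad u_0=\sqrt{r_0/c}.
\]
Then $\theta^2\le 2c/(\sigma^2\Delta)\le1$, and $X_i=r_{i\Delta}/c$ is a Markov chain with $X_0=u_0^2$ and transition density $p(\theta^2x,y)$. Set $L_i=\min(i,\lceil1/\gamma\rceil)$, with $L_i=i$ if $\gamma=0$. Since $\gamma(L_i-1)\le1$ and $(1-\theta^2)^{-1}\le1+1/(2\gamma)$,
\begin{equation}\label{L}
e^{-2}L_i\le\sum_{j=0}^{i-1}\theta^{2j}\le2L_i,\qquad \sum_{i=1}^n\frac1{L_i}\le1+\log n+\gamma n .
\end{equation}
The digamma function is denoted by $\psi$. The letter $C$ denotes positive constants that may change from line to line.

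\subsection{Entropy functionals}

\begin{definition}
Let a random vector $X$ have density $f$, and put $\Phi(\alpha)=\log\int f^\alpha$ for $\alpha>0$. The \emph{Shannon entropy} and the \emph{R\'enyi entropy} of order $\alpha\ne1$ are
\[
\entropy_S(X)=-\int f\log f,\qquad \entropy_R(X;\alpha)=\frac{\Phi(\alpha)}{1-\alpha}.
\]
The \emph{generalized R\'enyi entropies} are
\[
\entropy_{GR}(X;\alpha,\beta)=\frac{\Phi(\alpha)-\Phi(\beta)}{\beta-\alpha}\quad(\alpha\neq\beta),\qquad \entropy_{GR}(X;\alpha)=-\Phi'(\alpha).
\]
For positive $\alpha,\beta\ne1$, the \emph{Sharma--Mittal} and \emph{Tsallis entropies} are
\[
\entropy_{SM}(X;\alpha,\beta)=\frac{e^{(1-\beta)\entropy_R(X;\alpha)}-1}{1-\beta},\qquad \entropy_T(X;\alpha)=\entropy_{SM}(X;\alpha,\alpha).
\]
\end{definition}

The vector $\rn$ has a bounded density and finite moments of all orders. Hence its function $\Phi$ is finite, convex and smooth on $(0,\infty)$, and all these entropies exist. Define $Z_0=1$ and
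\begin{equation}\label{Z}
Z_n(u)=\int_{(0,\infty)^n}\prod_{i=1}^np(\theta^2x_{i-1},x_i)^\alpha\,dx_1\cdots dx_n,\qquad x_0=u^2,\quad u\ge0 .
\end{equation}
A change of scale gives
\begin{equation}\label{HZ}
\entropy_R(\rn;\alpha)=n\log c+\frac{\log Z_n(u_0)}{1-\alpha},\qquad n\log c=n\log\frac{\sigma^2\Delta}2+O(bT).
\end{equation}
Substituting $x_i=v_i^2$ and using \eqref{p-uv}, we obtain, for $v_0=u>0$,
\begin{equation}\label{Z-v}
Z_n(u)=\bigl(2^{1-\alpha}\pi^{-\alpha/2}\theta^{-\alpha\mu}\bigr)^n\int_{(0,\infty)^n}\Bigl(\frac{v_n}{u}\Bigr)^{\alpha\mu}e^{F(v)}\prod_{i=1}^n\omega(\theta v_{i-1}v_i)^\alpha\,dv,
\end{equation}
where
\[
F(v)=(1-\alpha)\sum_{i=1}^n\log v_i-\alpha\sum_{i=1}^n(v_i-\theta v_{i-1})^2 .
\]
The change of sign of the first sum at $\alpha=1$ is the source of the phase transition.

\subsection{The limiting constants}

\begin{definition}[Orders below one]\label{def:A}
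For $0<\alpha<1$ and $\tau\ge0$, let
\begin{gather*}
A_\alpha=\frac12\log\frac{\pi(1-\alpha)}{\alpha}-\frac{\log\alpha}{2(1-\alpha)},\\
\Lambda(\tau)=\sup_\varphi\int_0^1\Bigl(\log\varphi(t)-\bigl(\varphi'(t)+\tfrac\tau2\varphi(t)\bigr)^2\Bigr)dt .
\end{gather*}
The supremum is over absolutely continuous $\varphi\ge0$ with $\varphi(0)=0$ and $\varphi'\in L^2$.
\end{definition}

By Lemma~\ref{l:Lambda}, $\Lambda(0)=-1-\frac12\log\pi$, and $\Lambda(\tau)+\log\tau\to\frac12\log\frac2e$ as $\tau\to\infty$.

\begin{definition}[Orders above one]\label{def:B}
For $\alpha>1$, let $Q_\alpha$ be the operator on $L^2(0,\infty)$ with kernel $q(x,y)^\alpha$, where $q(x,y)=e^{-x-y}I_\nu(2\sqrt{xy})$. Put
\[
\rho_\alpha=\|Q_\alpha\|,\qquad B_\alpha=-\log2-\frac{\log\rho_\alpha}{\alpha-1}.
\]
\end{definition}

We have $q(x,y)=\sqrt{p(x,y)p(y,x)}\le1$ and $\int q(x,y)y^{\nu/2}dy=x^{\nu/2}$. By the Schur test, the operator with kernel $q$ has norm at most one. Thus $0<\rho_\alpha\le1$. The constant $B_\alpha$ depends only on $\alpha$ and $\nu$.

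\section{Entropy integrals of the noncentral chi-squared chain}\label{sec:chain}

In this section $u\ge0$, $\theta=e^{-\gamma}\in(0,1]$ and $\nu\ge0$ are treated as free parameters in \eqref{Z}.

\begin{lemma}[Monotonicity]\label{l:mono}
The integral $Z_n(u)$ is nondecreasing in each of $u$, $\theta$, $\nu$ if $\alpha<1$, and nonincreasing in each of them if $\alpha>1$.
\end{lemma}

\begin{proof}
The Laplace transform of $f=p(x,\cdot)$ is $(1+s)^{-\nu-1}e^{-xs/(1+s)}$. Hence increasing $x$ and $\nu$ replaces $f$ by $f*m$, where $m$ is a probability measure on $[0,\infty)$. If $\alpha<1$ and $V\ge0$ is nondecreasing, Jensen's inequality gives
\[
\int(f*m)^\alpha V\ge\int(f^\alpha*m)V=\iint f(y)^\alpha V(y+z)\,m(dz)\,dy\ge\int f^\alpha V .
\]
If $\alpha>1$ and $V\ge0$ is nonincreasing, both inequalities are reversed. The claim follows by induction from $Z_n(u)=\int p(\theta^2u^2,y)^\alpha Z_{n-1}(\sqrt y)\,dy$.
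\end{proof}

\begin{lemma}\label{l:rate}
For $\alpha\ne1$, the limit of $n^{-1}\log Z_n(u)$ exists in $[-\infty,\infty]$ and does not depend on $u$. For $\alpha>1$,
\begin{equation}\label{sub}
Z_{n+k}(0)\le Z_n(0)Z_k(0),\qquad e^{-\alpha u^2}Z_n(0)\le Z_n(u)\le Z_n(0).
\end{equation}
\end{lemma}

\begin{proof}
The bounds \eqref{sub} follow from Lemma~\ref{l:mono} and $p(x,y)\ge e^{-x}p(0,y)$. For $\alpha<1$ the same lemma gives
\[
Z_{n+k}(0)\ge Z_n(0)Z_k(0),\qquad Z_n(0)\le Z_n(u),\qquad Z_{n+1}(0)\ge Z_n(u)\int_{u^2}^\infty p(0,y)^\alpha dy .
\]
In both cases it remains to apply Fekete's lemma.
\end{proof}

For $\alpha<1$ we use Laplace's method in growing dimension. Put
\begin{equation}\label{M}
M_n(x)=\max_{w_1,\dots,w_n>0}\ \sum_{i=1}^n\bigl(\log w_i-(w_i-\theta w_{i-1})^2\bigr),\qquad w_0=x\ge0 .
\end{equation}

\begin{theorem}[Orders below one]\label{thm:below}
Fix $0<\alpha<1$, $\nu\ge0$ and $\gamma_*,u_*>0$, and put $\kappa=\sqrt{(1-\alpha)/\alpha}$. Uniformly in $n\ge2$, $0\le\gamma\le\gamma_*$ and $u\ge u_*$,
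\[
\frac{\log Z_n(u)}{1-\alpha}=n(A_\alpha+\log2)+M_n(u/\kappa)+O(\gamma n+\log n).
\]
\end{theorem}

\begin{proof}
Let $w$ be the maximizer in \eqref{M} for $x=u/\kappa$. Since $\alpha\kappa^2=1-\alpha$, the point $\bar v=\kappa w$ maximizes $F$, and $F(\bar v)=(1-\alpha)(n\log\kappa+M_n(u/\kappa))$. By Lemma~\ref{l:M}$(i)$,
\begin{equation}\label{vbar}
\max\bigl(\theta^iu,\ \kappa L_i/(2e)\bigr)\le\bar v_i\le u+\kappa n .
\end{equation}
Write $v=\bar v+z$, $z_0=0$ and $\zeta_i=z_i-\theta z_{i-1}$. As the gradient of $F$ vanishes at $\bar v$,
\[
F(v)=F(\bar v)-\alpha\sum_{i=1}^n\zeta_i^2-(1-\alpha)\sum_{i=1}^n\chi(z_i/\bar v_i),\qquad \chi(t)=t-\log(1+t)\ge0 .
\]
The map $v\mapsto\zeta$ has Jacobian one. Regard the $\zeta_i$ as independent $N(0,\frac1{2\alpha})$ variables. Then \eqref{Z-v} becomes
\[
\log Z_n(u)=(1-\alpha)\bigl(n(A_\alpha+\log2)+M_n(u/\kappa)\bigr)+\alpha\mu\gamma n+\log J,
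\]
where
\[
J=\E\Bigl[\Bigl(\frac{v_n}u\Bigr)^{\alpha\mu}\prod_{i=1}^n\omega(\theta v_{i-1}v_i)^\alpha e^{-(1-\alpha)\chi(z_i/\bar v_i)};\ v_1,\dots,v_n>0\Bigr].
\]

\emph{Upper bound.} The main terms in the theorem do not involve $\nu$. By Lemma~\ref{l:mono} we may therefore assume $\nu\ge\frac12$, and then $\omega\le1$ by Lemma~\ref{l:p}$(i)$. Hence
\[
J\le u^{-\alpha\mu}\,\E(u+\kappa n+|z_n|)^{\alpha\mu}\le Cn^{\alpha\mu}.
\]

\emph{Lower bound.} Restrict the expectation to the event that $|z_i|\le\bar v_i/2$ for all $i$. On this event $\chi(z_i/\bar v_i)\le(z_i/\bar v_i)^2$, and \eqref{vbar} gives $v_n/u\ge\theta^n/2$ and $\theta v_{i-1}v_i\ge L_i/C$. Thus $\omega(\theta v_{i-1}v_i)\ge e^{-C/L_i}$ by Lemma~\ref{l:p}$(i)$. In view of \eqref{L},
\[
J\ge e^{-C(\gamma n+\log n)}\,\E\prod_{i=1}^ng(z_i/\bar v_i),\qquad g(t)=e^{-t^2}\ind_{|t|\le1/2}.
\]
\v Sid\'ak's inequality \cite{Sidak} states that $\mathbf P(|z_i|\le t_i\text{ for all }i)\ge\prod_i\mathbf P(|z_i|\le t_i)$ for every centered Gaussian vector. Since $g$ is a mixture of indicators of symmetric intervals, the last expectation is at least $\prod_i\E g(z_i/\bar v_i)$.

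By \eqref{L} and \eqref{vbar}, the variance $s_i^2$ of $z_i/\bar v_i$ is at most $C/L_i$. So $\E g(z_i/\bar v_i)$ is bounded away from zero. It is also at least $1-4s_i^2$, because $g(t)\ge1-4t^2$. Hence $\E g(z_i/\bar v_i)\ge e^{-C/L_i}$, and \eqref{L} yields $\log J\ge-C(\gamma n+\log n)$.
\end{proof}

For $\alpha>1$ it suffices to understand the case $\theta=1$. We denote the corresponding integral by $Z_n^\circ(u)$.

\begin{theorem}[Orders above one]\label{thm:above}
Fix $\alpha>1$ and $\nu\ge0$.
\begin{enumerate}[$(i)$]
\item For all $n\ge0$ we have $\rho_\alpha^n\le Z_n^\circ(0)\le C\rho_\alpha^n$. The function $\alpha\mapsto\rho_\alpha$ is real-analytic on $(1,\infty)$.
\item As $u\to\infty$, uniformly in $n\ge u$,
\[
\log Z_n^\circ(u)=n\log\rho_\alpha-2u\sqrt{\alpha(\alpha-1)\log u}+o(u).
\]
\item For all $n$, $u>0$ and $\gamma\ge0$,
\[
Z_n^\circ(u)\le Z_n(u)\le e^{\alpha\gamma u^2+(\alpha\nu+1)\gamma n}\,Z_n^\circ\bigl(\sqrt\theta\,u\bigr).
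\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $Q=Q_\alpha$ and $\rho=\rho_\alpha$.

$(i)$ For $x_0=0$ and $\theta=1$, the integrand in \eqref{Z} equals
\[
f_0(x_1)\,q(x_1,x_2)^\alpha\cdots q(x_{n-1},x_n)^\alpha\,x_n^{\alpha\nu/2},\qquad f_0(x)=\frac{x^{\alpha\nu/2}e^{-\alpha x}}{\Gamma(\nu+1)^\alpha}.
\]
We always have $\int p(x,y)^\alpha dy\le1$. By Lemma~\ref{l:p}$(ii)$ we can choose $R$ such that this integral is at most $\rho/2$ for $x>R$. The part of $Z_k^\circ(0)$ with $x_k\le R$ is
\[
a_k=\bigl\langle f_0,\,Q^{k-1}(x^{\alpha\nu/2}\ind_{x\le R})\bigr\rangle\le C\rho^k\quad(k\ge1),\qquad a_0=1 .
\]
Splitting according to the last index $k$ with $x_k\le R$, we get
\[
Z_n^\circ(0)\le a_n+\sum_{k=0}^{n-1}a_k(\rho/2)^{n-k-1}\le C\rho^n .
\]

By \eqref{sub}, the limit $\rho_*=\lim Z_n^\circ(0)^{1/n}$ satisfies $Z_n^\circ(0)\ge\rho_*^n$. Let $f\ge0$ be bounded, with compact support in $(0,\infty)$ and $\|f\|=1$. It is dominated by multiples of $f_0$ and of $x^{\alpha\nu/2}$. By the spectral theorem and Jensen's inequality,
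\[
\|Qf\|^{2k}\le\langle f,Q^{2k}f\rangle\le C_fZ_{2k+1}^\circ(0).
\]
Thus $\|Qf\|\le\rho_*$. Since the kernel is positive, such functions $f$ determine the norm of $Q$. Hence $\rho\le\rho_*$, which proves the lower bound.

Lemma~\ref{l:p}$(ii)$ gives $q(x,y)\le C(1+x)^{-1/4}$, so $\|\ind_{(R,\infty)}Q\|\to0$ as $R\to\infty$. Therefore $Q$ is a norm limit of the Hilbert--Schmidt operators $\ind_{(0,R]}Q\ind_{(0,R]}$ and is compact. Its kernel is strictly positive, so $\rho$ is a simple isolated eigenvalue by Jentzsch's theorem. The bound $|\partial_\alpha^kq^\alpha|\le k!\,(\operatorname{Re}\alpha-1)^{-k}q$ shows that $Q_\alpha$ is holomorphic in operator norm for $\operatorname{Re}\alpha>1$. A simple isolated eigenvalue of such a family is analytic \cite[Theorem XII.8]{RS}.

$(ii)$ Put $U=2u\sqrt{\alpha(\alpha-1)\log u}$ and let $u$ be large. For the lower bound, set
\[
\delta_0=\sqrt{\tfrac{\alpha-1}{\alpha}\log u},\qquad N=\lceil(u-2)/\delta_0\rceil,\qquad \delta=(u-2)/N\le\delta_0 .
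\]
Then $N=o(u)$, and in particular $N\le n$. Restrict the first $N$ variables to the box $v_i=u-i\delta+z_i$, $z_i\in[-1,0]$, which has volume one. There $1\le v_i\le u$, $v_N\le2$, and
\[
\sum_{i=1}^N(v_i-v_{i-1})^2\le N\delta^2+2\delta+N .
\]
The factors $\omega(v_{i-1}v_i)$ are bounded away from zero. The remaining variables contribute $Z_{n-N}^\circ(v_N)\ge e^{-4\alpha}\rho^n$, by \eqref{sub} and $(i)$. Using the integrand of \eqref{Z-v} for the first $N$ steps, we find
\[
\log Z_n^\circ(u)-n\log\rho\ge-(\alpha-1)N\log u-\alpha N\delta^2-C(N+\log u)\ge-U-o(u).
\]

For the upper bound, Lemma~\ref{l:p}$(ii)$ gives, with $d=|v'-v|$ and $k=\alpha(2\mu+1)+1$,
\begin{equation}\label{step}
2v'p(v^2,v'^2)^\alpha\le C(1+v)^{1-\alpha}(1+d)^ke^{-\alpha d^2}.
\end{equation}
Define $\lambda>0$ by $\lambda^2=4\alpha\bigl((\alpha-1)\log u-(\alpha+k)\log\log u\bigr)$. For $v>u/\log u$ and large $u$,
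\[
\int_0^\infty e^{\lambda|v'-v|}\,2v'p(v^2,v'^2)^\alpha\,dv'\le C\Bigl(\frac u{\log u}\Bigr)^{1-\alpha}\lambda^ke^{\lambda^2/(4\alpha)}\le\frac\rho2 .
\]
Consider the paths for which $j$ is the first index with $v_j\le u/\log u$. They satisfy $\sum_{i\le j}|v_i-v_{i-1}|\ge u-u/\log u$. Hence their contribution to $Z_n^\circ(u)$ is at most
\[
e^{-\lambda(u-u/\log u)}(\rho/2)^jZ_{n-j}^\circ(0)\le C2^{-j}\rho^ne^{-U+o(u)}.
\]
By \eqref{step}, the paths with no such index contribute at most
\[
\bigl(C(u/\log u)^{1-\alpha}\bigr)^n\le\rho^nu^{-(\alpha-1)n/2}\le\rho^ne^{-U},
\]
because $n\ge u$. Summing these bounds proves $(ii)$.

$(iii)$ The first inequality is contained in Lemma~\ref{l:mono}. For the second, the Bessel functions cancel in the ratio
\[
\prod_{i=1}^n\frac{p(\theta^2x_{i-1},x_i)}{p(\theta x_{i-1},\theta x_i)}
=\theta^{-n\nu}\exp\Bigl\{\theta(1-\theta)x_0-(1-\theta)^2\sum_{i=1}^{n-1}x_i-(1-\theta)x_n\Bigr\}\le e^{\nu\gamma n+\gamma x_0}.
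\]
Insert this bound into \eqref{Z} and take $\theta x_i$ as new variables.
\end{proof}

\section{Asymptotic behavior of the joint entropies of CIR and squared Bessel processes}\label{sec:main}

\subsection{Expansions uniform in the horizon, the step and the mean reversion}

Fix $a$, $\sigma$, $r_0$ as in \eqref{sde}, and fix $K\ge1$. We call a triple $(n,\Delta,b)$ \emph{admissible} if
\[
n\ge2,\qquad 0\le b\le K,\qquad 0<\Delta\le K,\qquad T=n\Delta\ge1/K .
\]
For such triples,
\begin{equation}\label{adm}
\gamma\le C,\qquad C^{-1}\le u_0\le C\Delta^{-1/2},\qquad u_0\le C\sqrt n,\qquad \gamma u_0^2\le C .
\end{equation}

\begin{theorem}[Three regimes]\label{thm:main}
Let $r$ be the process \eqref{sde}. Uniformly over admissible triples,
\begin{align}
\entropy_R(\rn;\alpha)&=n\bigl(\log(\sigma^2T)+\Lambda(bT)+A_\alpha\bigr)+O(\mathcal R), &&0<\alpha<1,\label{main1}\\
\entropy_S(\rn)&=\frac n2\Bigl(\log(2\pi e\sigma^2\Delta)+\frac1T\int_0^T\E\log r_t\,dt\Bigr)+O(\mathcal R_S),\label{main2}\\
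\entropy_R(\rn;\alpha)&=n\bigl(\log(\sigma^2\Delta)+B_\alpha\bigr)+O(\mathcal R), &&\alpha>1.\label{main3}
\end{align}
Here
\[
\mathcal R=bT+\log n+\sqrt{\frac{\log n}\Delta},\qquad \mathcal R_S=\log^2n+bT\log\Bigl(2+\frac1{b\Delta}\Bigr),
\]
and the last term is read as zero if $b=0$. The implied constants depend only on $\alpha,a,\sigma,r_0,K$. Both remainders are $o(n)$ whenever $n\to\infty$ and $b\Delta\to0$.
\end{theorem}

\begin{proof}
Let $\alpha<1$. Since $2\gamma n=bT$, Lemma~\ref{l:M} and \eqref{adm} give
\[
M_n(u_0/\kappa)=n\log n+n\Lambda(bT)+O(\mathcal R).
\]
Now \eqref{main1} follows from \eqref{HZ} and Theorem~\ref{thm:below}.

Let $\alpha>1$. For $u\le C\sqrt n$ we have
\[
\log Z_n^\circ(u)=n\log\rho_\alpha+O\bigl(1+u\sqrt{\log n}\bigr).
\]
For bounded $u$ this follows from Theorem~\ref{thm:above}$(i)$ and \eqref{sub}. For large $u$ we have $n\ge u$, so part $(ii)$ applies. Part $(iii)$, together with \eqref{adm} and \eqref{HZ}, then gives \eqref{main3}.

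For the Shannon entropy, let $f_n$ be the density of $\rn$. Put $D_i=D(\theta^2X_{i-1},X_i)$, with $D$ as in Lemma~\ref{l:D}. Then
\begin{equation}\label{info}
-\log f_n(\rn)=\frac n2\log(4\pi ec)+\frac12\sum_{i=0}^{n-1}\log(c+\theta^2r_{i\Delta})+\sum_{i=1}^nD_i ,
\end{equation}
and $\abs{\E[D_{i+1}\mid X_i]}\le C/(1+X_i)$. For $0<t\le\Delta$, the same lemma gives
\[
\E\Bigl[\log\frac{r_{i\Delta+t}}c\Bigm|X_i=x\Bigr]=\log\Bigl(\frac{c(t)}c+e^{-bt}x\Bigr)+O\Bigl(\frac1{1+x}\Bigr).
\]
By concavity, $t/\Delta\le c(t)/c\le1$. Treating $x\le1$ and $x>1$ separately, we see that the average of the right-hand side over $t\in(0,\Delta]$ is $\log(1+\theta^2x)+O(\gamma+(1+x)^{-1})$. Taking expectations in \eqref{info}, we obtain \eqref{main2} with the remainder $O\bigl(\gamma n+\sum_{i<n}\E(1+X_i)^{-1}\bigr)$.

For $i\ge1$, the variable $X_i$ stochastically dominates an exponential variable with mean $c(i\Delta)/c=\sum_{j<i}\theta^{2j}$. By \eqref{L}, $\E(1+X_i)^{-1}\le CL_i^{-1}\log(2+L_i)$. Therefore
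\begin{equation}\label{inverse}
\sum_{i=0}^{n-1}\E\frac1{1+X_i}\le C\mathcal R_S,
\end{equation}
which completes the proof.
\end{proof}

\subsection{The squared Bessel process as $n\to\infty$}

\begin{theorem}\label{thm:bessel}
Let $r$ be the process \eqref{sde} with $b=0$, and fix $\Delta>0$. As $n\to\infty$,
\begin{align*}
\entropy_R(\rn;\alpha)&=n\log n+n\Bigl(\log\frac{\sigma^2\Delta}e+\frac12\log\frac{1-\alpha}\alpha-\frac{\log\alpha}{2(1-\alpha)}\Bigr)+O(\log n), &&0<\alpha<1,\\
\entropy_S(\rn)&=\frac12n\log n+n\Bigl(\log(\sigma^2\Delta)+\frac12\log\pi+\frac12\psi\Bigl(\frac{2a}{\sigma^2}\Bigr)\Bigr)+O(\log^2n),\\
\entropy_R(\rn;\alpha)&=n\bigl(\log(\sigma^2\Delta)+B_\alpha\bigr)+O(1), &&\alpha>1 .
\end{align*}
\end{theorem}

\begin{proof}
The first formula is \eqref{main1} with the value of $\Lambda(0)$ inserted. The third follows from \eqref{HZ}, \eqref{sub} and Theorem~\ref{thm:above}$(i)$. For any $b\ge0$, Lemma~\ref{l:D} gives
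\begin{equation}\label{Elog}
0\le\E\log r_t-\log c(t)-\psi(\nu+1)\le2\log\bigl(1+r_0e^{-bt}/c(t)\bigr).
\end{equation}
For $b=0$ we have $c(t)=\sigma^2t/2$, and the integral of the right-hand side over $[0,T]$ is $O(\log n)$. Substitution into \eqref{main2} yields the second formula.
\end{proof}

\begin{corollary}[The other entropies]\label{cor:other}
In the setting of Theorem~\ref{thm:bessel}, the following statements hold as $n\to\infty$.
\begin{enumerate}
\item Let $0<\alpha<\beta$ and put $\rho_1=1$. Then
\begin{align*}
\frac{\entropy_{GR}(\rn;\alpha,\beta)}{n\log n}&\to\min\Bigl(1,\frac{1-\alpha}{\beta-\alpha}\Bigr)&&\text{if }\alpha<1,\\
\frac{\entropy_{GR}(\rn;\alpha,\beta)}{n}&\to\log\frac{\sigma^2\Delta}2+\frac{\log(\rho_\alpha/\rho_\beta)}{\beta-\alpha}&&\text{if }\alpha\ge1 .
\end{align*}
\item If $\alpha<1$, then $\entropy_{GR}(\rn;\alpha)\sim n\log n$. If $\alpha>1$, then $n^{-1}\entropy_{GR}(\rn;\alpha)\to\log\frac{\sigma^2\Delta}2-\frac d{d\alpha}\log\rho_\alpha$.
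\item Suppose that $\alpha<1$, or that $\alpha>1$ and $\sigma^2\Delta>e^{-B_\alpha}$. Then $\entropy_{SM}(\rn;\alpha,\beta)$ tends to $\infty$ for $\beta<1$ and to $\frac1{\beta-1}$ for $\beta>1$.

If $\alpha>1$ and $\sigma^2\Delta<e^{-B_\alpha}$, it tends to $\frac1{\beta-1}$ for $\beta<1$ and to $-\infty$ for $\beta>1$. If $\alpha>1$ and $\sigma^2\Delta=e^{-B_\alpha}$, it stays bounded. The Tsallis entropy is the case $\beta=\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\Phi_n(\alpha)=\log\int f_n^\alpha$. By Theorem~\ref{thm:bessel}, $\Phi_n(\alpha)/(n\log n)\to\max(1-\alpha,0)$ for all $\alpha>0$, and $\Phi_n(\alpha)/n\to(1-\alpha)\log\frac{\sigma^2\Delta}2+\log\rho_\alpha$ for $\alpha\ge1$. This proves (1). Derivatives of convergent convex functions converge wherever the limit is differentiable, which gives (2). Statement (3) is read off from the behavior of $\entropy_R$.
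\end{proof}

\subsection{Entropy rates of the CIR process and the limit $b\downarrow0$}

\begin{theorem}\label{thm:cir}
Let $r$ be the process \eqref{sde} with $b>0$, and let $\Delta>0$. The entropy rates
\[
\rate_R(\alpha)=\lim_{n\to\infty}\frac{\entropy_R(\rn;\alpha)}n\quad(\alpha>0,\ \alpha\ne1),\qquad \rate_S=\lim_{n\to\infty}\frac{\entropy_S(\rn)}n
\]
exist, are finite, and do not depend on $r_0$. For each fixed $\alpha$, uniformly in $b,\Delta\in(0,K]$,
\begin{align*}
\rate_R(\alpha)&=\log\frac{\sigma^2}b+A_\alpha+\frac12\log\frac2e+O(b\Delta), &&0<\alpha<1,\\
\rate_S&=\log\Bigl(\sigma^2\sqrt{\frac{\pi e\Delta}b}\Bigr)+\frac12\psi\Bigl(\frac{2a}{\sigma^2}\Bigr)+O\Bigl(b\Delta\log\Bigl(2+\frac1{b\Delta}\Bigr)\Bigr),\\
\rate_R(\alpha)&=\log(\sigma^2\Delta)+B_\alpha+O(b\Delta), &&\alpha>1 .
\end{align*}
In particular, for fixed $\Delta$ the rate stays bounded as $b\downarrow0$ if and only if $\alpha>1$. In that case it converges to the entropy rate of the squared Bessel process.
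\end{theorem}

\begin{proof}
The R\'enyi rates exist and do not depend on $r_0$ by Lemma~\ref{l:rate}. They are finite by Theorem~\ref{thm:main}.

Let $H(x)$ be the Shannon entropy of $p(x,\cdot)$. By the chain rule, $\entropy_S(\rn)=n\log c+\sum_{i<n}\E H(\theta^2X_i)$. By Lemma~\ref{l:D}, $|H(x)|\le C+\log(1+x)$. The variables $X_i$ have bounded means. Their densities converge pointwise, hence in $L^1$, to a gamma density that does not depend on $r_0$. So $\E H(\theta^2X_i)$ has a finite limit independent of $r_0$, and $\rate_S$ exists.

Finally, divide \eqref{main1}--\eqref{main3} by $n$ and let $n\to\infty$. By Lemma~\ref{l:Lambda}, $\log T+\Lambda(bT)\to-\log b+\frac12\log\frac2e$. By \eqref{Elog}, $\E\log r_t\to\log\frac{\sigma^2}{2b}+\psi(\nu+1)$. This gives the three formulas.
\end{proof}

\subsection{High-frequency sampling}

When the horizon is fixed, we can also find the term that carries the initial value. It has the same form on both sides of $\alpha=1$, although it arises from an ascent in one case and from a descent in the other.

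\begin{theorem}\label{thm:hf}
Let $r$ be the process \eqref{sde}. Fix $b\ge0$ and $T>0$, and let $\Delta=T/n$. For $\alpha\ne1$ put
\[
S_n(\alpha)=2\sqrt{\frac{\alpha\,r_0}{|1-\alpha|\,\sigma^2T}\;n\log n}.
\]
As $n\to\infty$,
\begin{align*}
\entropy_R(\rn;\alpha)&=n\bigl(\log(\sigma^2T)+\Lambda(bT)+A_\alpha\bigr)+S_n(\alpha)+o(\sqrt n), &&0<\alpha<1,\\
\entropy_S(\rn)&=-\frac12n\log n+\frac n{2T}\int_0^T\E\log(2\pi e\sigma^2Tr_t)\,dt+O(\log^2n),\\
\entropy_R(\rn;\alpha)&=-n\log n+n\bigl(\log(\sigma^2T)+B_\alpha\bigr)+S_n(\alpha)+o(\sqrt n), &&\alpha>1 .
\end{align*}
\end{theorem}

\begin{proof}
The Shannon formula is \eqref{main2}. In the present setting $\gamma n$ and $\gamma u_0^2$ are bounded. Both $u=u_0$ and $u=\sqrt\theta\,u_0$ equal $\sqrt{2r_0n/(\sigma^2T)}+O(n^{-1/2})$. For either of them,
\[
u\sqrt{\frac{2\alpha\log n}{|1-\alpha|}}=S_n(\alpha)+o(1),\qquad 2u\sqrt{\log u}=u\sqrt{2\log n}+o(\sqrt n).
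\]
For $\alpha<1$, combine \eqref{HZ}, Theorem~\ref{thm:below} and Lemma~\ref{l:M}$(ii)$, $(iii)$ with $x=u_0/\kappa$. For $\alpha>1$, combine \eqref{HZ} with Theorem~\ref{thm:above}$(ii)$, $(iii)$.
\end{proof}

\begin{remark}
The expansion for $\alpha<1$ does not contain $a$, and the expansion for $\alpha>1$ does not contain $b$. Both remain valid, with the same constants, for the nonlinear drift $a-bx+x\eta(x)$, where $\eta\in C^1[0,\infty)$ has compact support. Indeed, by Girsanov's theorem and It\^o's formula, the logarithm of the density of the new law on $[0,T]$ with respect to the old one is
\[
\frac1{\sigma^2}\int_{r_0}^{r_T}\eta(x)\,dx-\int_0^T\Bigl(\frac{r_t\eta'(r_t)}2+\frac{(a-br_t)\eta(r_t)}{\sigma^2}+\frac{r_t\eta(r_t)^2}{2\sigma^2}\Bigr)dt .
\]
This expression is bounded. Hence the two densities of $\rn$ agree up to a factor that is bounded above and below uniformly in $n$, and each R\'enyi entropy of order $\alpha\ne1$ changes by $O(1)$.
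\end{remark}

\subsection{The critical window}

The last result describes the crossover between the regimes. It applies to the settings of Theorem~\ref{thm:bessel}, where $\tau=x=0$, and of Theorem~\ref{thm:hf}.

\begin{theorem}\label{thm:window}
Let $(n,\Delta,b)$ run through admissible triples with $n\to\infty$, $bT\to\tau<\infty$ and $r_0/T\to x\ge0$. Let $\hat r$ solve the equation in \eqref{sde} with $b$ replaced by $\tau$ and with $\hat r_0=x$. Put
\[
G=\exp\Bigl\{\frac12\int_0^1\log\hat r_t\,dt\Bigr\}.
\]
Then, for every real $s\ne0$, we have $\E G^s<\infty$ and
\[
\frac1n\entropy_R\Bigl(\rn;1-\frac sn\Bigr)=\frac12\log(2\pi e\sigma^2\Delta T)+\frac1s\log\E G^s+o(1).
\]
\end{theorem}

\begin{proof}
Put $y_i=(c+\theta^2r_{i\Delta})/T$, $P_n=\frac1n\sum_{i=0}^{n-1}\log y_i$ and $\bar D_n=\frac1n\sum_{i=1}^nD_i$. Since $\int f_n^{1-s/n}=\E f_n(\rn)^{-s/n}$, identity \eqref{info} gives
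\[
\frac1n\entropy_R\Bigl(\rn;1-\frac sn\Bigr)=\frac12\log(4\pi ecT)+\frac1s\log\E e^{s(P_n/2+\bar D_n)}.
\]
Here $\theta\to1$ and $2c\sim\sigma^2\Delta$. It suffices to show that $P_n/2+\bar D_n\to\log G$ in law, and that its exponential moment of each real order stays bounded as $n\to\infty$. Uniform integrability then gives both assertions.

By Lemma~\ref{l:D}, the martingale part of $\bar D_n$ is $O(n^{-1/2})$ in $L^2$. By \eqref{inverse}, the remaining part tends to zero in $L^1$. For $n\ge2|s|$, Jensen's inequality and Lemma~\ref{l:D} give $\E[e^{sD_i/n}\mid X_{i-1}]\le C^{2|s|/n}$. Hence $\E e^{s\bar D_n}\le C^{2|s|}$.

Given $r_{(i-k)\Delta}$, the variable $r_{i\Delta}$ dominates an exponential variable with mean $c(k\Delta)\ge k\Delta/C$. Also $y_0\ge1/(Cn)$. Consequently,
\begin{equation}\label{neg}
\E\bigl[y_i^{-1/2}\bigm|r_{(i-k)\Delta}\bigr]\le C\sqrt{\frac nk}\quad(1\le k\le i),\qquad \E y_i^{-1/2}\le C\sqrt{\frac n{i+1}}\quad(0\le i<n).
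\end{equation}
The process $r_{Tt}/T$ solves \eqref{sde} with $b$ replaced by $bT$ and with initial value $r_0/T$. The coefficients converge locally uniformly, and the limiting equation is well posed. So this process converges in law to $\hat r$ in $C[0,1]$; see \cite[Theorem 11.1.4]{SV}. Thus, for every $\varepsilon>0$,
\[
\frac1n\sum_{i=0}^{n-1}\log(y_i\vee\varepsilon)\to\int_0^1\log(\hat r_t\vee\varepsilon)\,dt\quad\text{in law}.
\]
We have $0\le\log(y\vee\varepsilon)-\log y\le2\sqrt{\varepsilon/y}$. By \eqref{neg} and its analogue $\E\hat r_t^{-1/2}\le Ct^{-1/2}$, removing the truncation changes each side by $O(\sqrt\varepsilon)$ in $L^1$. Hence $P_n/2\to\log G$ in law.

For $s>0$, Jensen's inequality gives $\E e^{sP_n}\le\frac1n\sum_i\E y_i^s\le C$. For $s<0$, take $N=\lfloor n/(2|s|+1)\rfloor$, so that $|s|N/n\le\frac12$. Group the indices $0,\dots,n-1$ by their residue modulo $N$. By Jensen's inequality,
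\[
e^{sP_n}\le\frac1N\sum_{j=0}^{N-1}\prod_{i\equiv j}y_i^{sN/n}\le\frac1N\sum_{j=0}^{N-1}\prod_{i\equiv j}\bigl(1+y_i^{-1/2}\bigr).
\]
Each product has a bounded number of factors, and $n/N$ is bounded. Conditioning successively and using \eqref{neg}, we obtain $\E e^{sP_n}\le CN^{-1}\sum_{j<N}\sqrt{n/(j+1)}\le C$. The Cauchy--Schwarz inequality now bounds the exponential moments of $P_n/2+\bar D_n$.
\end{proof}

\appendix
\section{Auxiliary results}

\subsection{Inequalities for the modified Bessel function and the transition density}

The constants in this subsection depend only on $\nu\ge0$, unless stated otherwise.

\begin{lemma}\label{l:p}
\begin{enumerate}[$(i)$]
\item For $z>0$ we have $\omega(z)\le C(z/(1+z))^\mu$. For each $z_*>0$ we have $|\log\omega(z)|\le C(z_*)/z$ on $[z_*,\infty)$. If $\nu\ge\frac12$, then $\omega\le1$.
\item For $u\ge0$, $v>0$ and $d=|v-u|$,
\[
p(u^2,v^2)\le\frac C{1+u}\,(1+d)^{2\mu+1}e^{-d^2}.
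\]
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ The function $\omega$ is positive and continuous. It is $O(z^\mu)$ at zero by the power series of $I_\nu$, and it equals $1+O(1/z)$ at infinity \cite[10.40.1]{DLMF}. This gives the first two bounds. For the third, use \cite[10.32.2]{DLMF}:
\[
I_\nu(2z)=\frac{z^\nu}{\sqrt\pi\,\Gamma(\nu+\frac12)}\int_{-1}^1(1-t^2)^{\nu-1/2}e^{2zt}dt .
\]
Replacing $1-t^2$ by $2(1-t)$ and integrating over $t<1$, we get $I_\nu(2z)\le e^{2z}/\sqrt{4\pi z}$.

$(ii)$ By \eqref{p-uv} and $(i)$, $p(u^2,v^2)\le Cv^{2\nu}(1+uv)^{-\mu}e^{-d^2}$. This extends to $u=0$ by continuity. It remains to use
\[
v^{2\nu}\le\frac{(1+v)^{2\mu}}{1+v},\qquad (1+v)^2\le2(1+uv)(1+d)^2,\qquad 1+u\le(1+v)(1+d).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:D}
Let $Y$ have density $p(x,\cdot)$, $x\ge0$, and put $D(x,y)=-\log p(x,y)-\frac12\log(4\pi e(1+x))$. Then
\begin{gather*}
\E e^{|D(x,Y)|/2}\le C,\qquad |\E D(x,Y)|\le\frac C{1+x},\\
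|\E\log Y-\log(1+x)|\le\frac C{1+x},\qquad 0\le\E\log Y-\psi(\nu+1)\le2\log(1+x).
\end{gather*}
\end{lemma}

\begin{proof}
Let $u=\sqrt x$ and write $D=D(x,Y)$. Lemma~\ref{l:p}$(ii)$ gives $p(x,y)\le C/(1+u)$ and $\int p(x,y)^{1/2}dy\le C(1+u)^{1/2}$. These bounds mean that $e^{-D}\le C$ and $\E e^{D/2}\le C$. This proves the first inequality, and the second one for $u\le1$.

Let $u>1$ and $t=\sqrt Y-u$. On $\{|t|\le u/2\}$, formula \eqref{p-uv} and Lemma~\ref{l:p}$(i)$ show that the density of $t$ and the value of $D$ are, respectively,
\[
\frac{e^{-t^2}}{\sqrt\pi}\Bigl(1+\frac{\mu t}u+O\Bigl(\frac{1+t^2}{u^2}\Bigr)\Bigr)\qquad\text{and}\qquad t^2-\frac12+\frac{(1-\mu)t}u+O\Bigl(\frac{1+t^2}{u^2}\Bigr).
\]
The odd terms integrate to zero, and $\int_\real(t^2-\frac12)e^{-t^2}dt=0$. So this event contributes $O(u^{-2})$ to $\E D$. Its complement has probability at most $Ce^{-u^2/8}$ by Lemma~\ref{l:p}$(ii)$, and $\E D^2\le C$. The second inequality follows.

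By \eqref{p}, $\E\log Y=\E\psi(\nu+1+N)$, where $N$ is Poisson with mean $x$. We have $\psi(\nu+1+N)\ge\log(1+N)-(1+N)^{-1}$ and $\E(1+N)^{-1}\le\min(1,1/x)$. Hence, by Jensen's inequality,
\[
\log\max(1,x)-\min(1,1/x)\le\E\log Y\le\log\E Y=\log(x+\nu+1).
\]
This is the third inequality. The fourth follows from $0\le\psi(\nu+1+N)-\psi(\nu+1)\le\sum_{j=1}^N1/j\le2\log(1+N)$ and Jensen's inequality.
\end{proof}

\subsection{The variational problem}

\begin{lemma}\label{l:Lambda}
The function $\Lambda$ is nonincreasing, $\Lambda(0)=-1-\frac12\log\pi$, and
\[
-\frac{\pi^2}{3\tau}\le\Lambda(\tau)+\log\tau-\frac12\log\frac2e\le0,\qquad\tau>0 .
\]
\end{lemma}

\begin{proof}
Put $\xi=\varphi'+\tau\varphi/2$, so that $\varphi(t)=\int_0^te^{-\tau(t-s)/2}\xi(s)\,ds$. Replacing $\xi$ by $|\xi|$ does not decrease the functional, so we may assume $\xi\ge0$. For fixed $\xi\ge0$, the function $\varphi$ is nonincreasing in $\tau$. This proves monotonicity.

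Let $\tau=0$. Then $\varphi$ is nondecreasing; put $h=\varphi(1)>0$. From $\varphi'^2\ge2\varphi'\sqrt{\log(h/\varphi)}-\log(h/\varphi)$ we obtain
\[
\int_0^1(\log\varphi-\varphi'^2)\,dt\le\log h-2\int_0^h\sqrt{\log(h/y)}\,dy=\log h-h\sqrt\pi\le-1-\tfrac12\log\pi .
\]
Equality holds for $h=\pi^{-1/2}$ and the function $\varphi$ defined by $t=\int_0^{\varphi(t)}(\log(h/y))^{-1/2}dy$, which does satisfy $\varphi(1)=h$.

Let $\tau>0$. Since $\int\varphi\varphi'\ge0$, we have $\int\xi^2\ge\frac{\tau^2}4\int\varphi^2$. The maximum of $\log y-\tau^2y^2/4$ is $\frac12\log\frac2e-\log\tau$, which gives the upper bound. For the lower bound, take $\varphi(t)=\sqrt2(1-e^{-\tau t/2})/\tau$ and use $\int_0^\infty\log(1-e^{-s})\,ds=-\pi^2/6$.
\end{proof}

\begin{lemma}\label{l:M}
Fix $\gamma_*,C_0>0$, and let $0\le\gamma\le\gamma_*$ and $n\ge2$. The estimates below depend only on $\gamma_*$ and $C_0$.
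\begin{enumerate}[$(i)$]
\item The maximum in \eqref{M} is attained at a unique point, and $\max(\theta^ix,L_i/(2e))\le w_i\le x+n$.
\item $M_n(0)=n\log n+n\Lambda(2\gamma n)+O(\gamma n+\log n)$.
\item If $0\le x\le C_0\sqrt n$, then $M_n(x)-M_n(0)=O(x\sqrt{\log n})$. If also $\gamma n\le C_0$, then
\[
M_n(x)-M_n(0)=x\sqrt{2\log n}+o(\sqrt n),\qquad n\to\infty .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ The objective has a negative definite Hessian and tends to $-\infty$ at the boundary and at infinity. So the maximizer is unique and depends smoothly on $x$. Put $\xi_i=w_i-\theta w_{i-1}$ and $\xi_{n+1}=0$. The stationarity equations are
\begin{equation}\label{EL}
\xi_i-\theta\xi_{i+1}=\frac1{2w_i},\qquad\text{so that}\qquad \xi_l=\sum_{j=l}^n\frac{\theta^{j-l}}{2w_j}>0 .
\end{equation}
Multiplying the first equation by $w_i$ and summing, we get $\sum\xi_i^2+\theta x\xi_1=n/2$. Hence $\sum\xi_i^2\le n/2$ and $w_i\le x+\sum_j\xi_j\le x+n$.

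Since the $\xi_i$ are positive, $w_i\ge\theta^{i-j}w_j$ for $0\le j\le i$. By \eqref{EL}, $\xi_l\ge(i-l+1)\theta^{i-l}/(2w_i)$ for $l\le i$. Therefore
\[
w_i\ge\sum_{l=1}^i\theta^{i-l}\xi_l\ge\frac1{2w_i}\sum_{k=0}^{L_i-1}(k+1)\theta^{2k}\ge\frac{L_i^2}{4e^2w_i}.
\]

$(ii)$ By the substitution $w(t)=N\varphi(t/N)$, the supremum of $\int_0^N(\log w-(w'+\gamma w)^2)\,dt$ over $w\ge0$ with $w(0)=0$ equals
\[
V(N)=N\log N+N\Lambda(2\gamma N).
\]
As before, we may assume that $\xi=w'+\gamma w\ge0$. For such a function on $[0,n]$ we have $(w(i)-\theta w(i-1))^2\le\int_{i-1}^i\xi^2$, and $w(t)\le w(i)/\theta$ on $[i-1,i]$. Taking $w_i=w(i)$ in \eqref{M} gives $M_n(0)\ge V(n)-\gamma n$.

Conversely, take the discrete maximizer for $x=0$. Set $\xi(t)=\xi_i$ on $(i-1,i]$ for $1\le i\le n+1$, and $w(t)=\int_0^te^{-\gamma(t-s)}\xi(s)\,ds$. Then $w(t)\ge\theta^2w_i$ on $[i,i+1]$ for $1\le i\le n$, and $w(t)\ge\theta tw_1\ge\theta t/(2e)$ on $[0,1]$. Thus $V(n+1)\ge M_n(0)-2\gamma n-C$. Since $\Lambda$ is negative and nonincreasing, $V(n+1)\le V(n)+C\log n$. This proves $(ii)$.

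$(iii)$ Differentiation at the maximizer gives $M_n'(x)=2\theta\xi_1$, so we need to estimate $\xi_1=\xi_1(x)$. For $2\le i\le n$ put $\ell_i=\log(w_i/(\theta w_{i-1}))\ge0$. By \eqref{EL},
\[
\frac{\theta\xi_{i+1}}{w_i}\le\xi_i^2-\theta^2\xi_{i+1}^2=\frac{\xi_i+\theta\xi_{i+1}}{2w_i}\le\frac{\xi_i}{w_i}.
\]
The right-hand side is at most $1$ for $i=1$, and equals $1-e^{-\ell_i}\le\ell_i$ for $i\ge2$. Multiply by $\theta^{2(i-1)}$ and sum; the middle terms telescope to $\xi_1^2$. Summation by parts, together with $w_i\le x+n$ and $\gamma\sum_{i\ge2}\theta^{2(i-1)}\le\frac12$, gives the upper bound in
\begin{equation}\label{xi1}
\theta^2\log\frac{w_n}{w_1}-\gamma n\le\xi_1^2\le\frac32+\log\frac{x+n}{w_1}.
\end{equation}
For the lower bound, note that $\theta\xi_{i+1}/w_i=\theta^2(e^{\ell_{i+1}}-1)\ge\theta^2\ell_{i+1}$ for $i<n$. Sum without weights and use $(1-\theta^2)\sum\xi_i^2\le\gamma n$.

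Let $x\le C_0\sqrt n$. Since $w_1\ge1/(2e)$, \eqref{xi1} gives $\xi_1\le C\sqrt{\log n}$. Integration in $x$ yields the first claim.

Suppose also that $\gamma n\le C_0$. Then $\theta=1+O(1/n)$, and $w_n\ge n/C$ by $(i)$. Moreover, $(1+x)/C\le w_1=\theta x+\xi_1\le C(1+x)\sqrt{\log n}$. So \eqref{xi1} gives $\xi_1^2=\log\frac n{1+x}+O(\log\log n)$ for large $n$. Consequently,
\[
\abs{\xi_1(x)-\sqrt{\tfrac12\log n}}\le\frac C{\sqrt{\log n}}\Bigl(\abs{\log\frac{\sqrt n}{1+x}}+\log\log n\Bigr).
\]
The integral of the right-hand side over $0\le x\le C_0\sqrt n$ is $o(\sqrt n)$, which proves the second claim.
\end{proof}

\end{document}
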